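\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{natbib}
\theoremstyle{definition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hPr}{\widehat{\Pr}}

\begin{document}

\title[Optimal Persuasion in the Long Run]{Optimal Persuasion in the Long Run: When trust can be lost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the binary-state, binary-action model of Ko (2025), in which short-lived Receivers abandon the Sender's information structure once a Bayes factor exceeds a threshold. We treat the case where the Sender's preferred action reveals the state, is not taken at the prior, and is the only revealing action. Ko shows that full disclosure can then beat the one-shot optimal (BP-optimal) structure. We compare each of them with all finite stationary structures. First, we give a necessary and sufficient condition for full disclosure to be optimal. Second, the BP-optimal structure is the unique optimum for every discount factor, except on a set of thresholds whose measure in $[1,A]$ is asymptotic to $\kappa(\ln A)^2$, with $\kappa$ explicit. Third, if the two steps of the log Bayes factor under the BP-optimal structure have an irrational ratio, then on a residual set of thresholds either full disclosure is optimal or no finite structure is.
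\end{abstract}
\maketitle

\section{Introduction}

A seller who certifies his products with a lenient test sells more today, but he disappoints some of his buyers. Later buyers who see these outcomes may decide that the test is worthless. They then stop buying, and no new evidence arrives to change their minds. How lenient should the test be?

\citet{Ko} models this trade-off with two states and two actions. A long-lived Sender (``he'') commits to a stationary information structure. Short-lived Receivers (each ``she'') use it until the Bayes factor in favor of an uninformative alternative exceeds a threshold $\alpha$. If the Sender's preferred action does not reveal the state, Ko's Proposition 2 shows that the one-shot solution of \citet{KG}, called BP-optimal, is optimal for every discount factor $\delta$. The seller's case is harder, because a purchase reveals the state while walking away does not. Here Ko's Proposition 3 shows that full disclosure beats the BP-optimal structure when $\alpha$ is small and $\delta$ is large. This compares two particular structures. Whether either of them solves the Sender's problem is explored there by simulation, within a one-parameter family.

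We stay in the seller's case, assume that buyers do not buy at the prior, and let the Sender choose any finite structure. We obtain three results.

\textbf{Proposition~\ref{prop:full}} determines exactly the pairs $(\alpha,\delta)$ at which full disclosure is optimal. In that region it strictly beats every other structure.

\textbf{Proposition~\ref{prop:bp}} shows that the conclusion of Ko's Proposition 2 holds in the seller's case for most thresholds, although the risk of losing trust is always positive. The BP-optimal structure is the unique optimum for all discount factors at once, except on a set of thresholds whose measure in $[1,A]$ is $(\kappa+o(1))(\ln A)^2$. We compute $\kappa$ and show that the same asymptotics hold for the thresholds at which a perfectly patient Sender can do strictly better. For fixed $\delta<1$, the thresholds at which he can do better have finite measure.

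\textbf{Proposition~\ref{prop:none}} shows that there is nevertheless no cutoff above which the BP-optimal structure is always optimal. It is beaten just below each of an unbounded set of critical thresholds. Under an irrationality condition, which holds in Ko's example, these thresholds are dense, and for a residual set of $\alpha$ no finite structure other than full disclosure is optimal at any $\delta$. In Ko's example, the Sender's problem then has no solution for any $\delta<1$. Thus the BP-optimal structure is typically optimal in the sense of measure, and typically not optimal in the sense of Baire category.

Section~\ref{sec:model} presents the model, Section~\ref{sec:analyses} the results, and Section~\ref{sec:discussion} the questions that remain. The proofs are in Appendix~\ref{sec:proofs}.

\subsection*{Relevant Literature}

The closest work is \citet{Ko}, whose model we use. Two ingredients of Proposition~\ref{prop:full} originate there: bounding the risk of a switch by the chance of an early disappointment, and the three-signal structures simulated in Ko's Appendix B.

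The switching rule is due to \citet{Ba}, and \citet{BDHP} apply it to strategic communication. \citet{Zhao} studies a designer who faces a hypothesis tester, but who chooses how to group the outcomes of a fixed experiment. In \citet{BQ}, a long-run Sender cares about credibility because he cannot commit. Our Sender commits, and loses trust through bad luck alone.

Our Sender optimizes over the common law of an i.i.d.\ sequence. \citet{BF} study such problems for the probability of a strict linear inequality. They show that finitely supported laws can be improved by shifting an atom to the boundary and then breaking ties at a smaller scale (their Remark 3.1, Proposition 3.3 and Section 4). Lemmas~\ref{lem:bind} and~\ref{lem:split} adapt this idea. In our problem the constraints are nonlinear and infinite in number, and perturbations are costly. Proposition~\ref{prop:bp} uses the classical fluctuation theory of random walks \citep[Chapter XII]{Feller} and the one-sided maximal inequality of \citet{Riesz}.

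\section{Model}\label{sec:model}

\subsection{Setup}

The states $\omega_t\in\{H,L\}$, $t=1,2,\dots$, are i.i.d.\ with $\Pr(H)=p$. The period-$t$ Receiver sees a signal and either buys ($B$) or does not ($NB$). She buys if and only if her belief in $H$ is at least $q$. We assume throughout that
\[
0<p<q<1.
\]
The Sender's utility $v$ favors $B$ in both states, and we normalize it so that
\[
v(H,B)-v(H,NB)=1,\qquad v(L,B)-v(L,NB)=\gamma>0.
\]
State-independent utility corresponds to $\gamma=1$. At the outset the Sender commits to an information structure $P$ with finitely many signals, which is used independently in every period.

\subsection{Observations and the switching rule}

Receivers see all past signals and actions. They see the state of a past period if and only if there was a purchase in that period. They compare $P$ with the structure $\hat P$ that has the same signal distribution and is independent of the state.

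The Bayes factor $\lambda$ is the likelihood of the history under $\hat P$ divided by its likelihood under $P$. A period without a purchase leaves $\lambda$ unchanged. A purchase at posterior $\mu$ multiplies it by
\begin{equation}\label{eq:steps}
\frac{p}{\mu}\quad\text{if the state is }H,\qquad \frac{1-p}{1-\mu}\quad\text{if the state is }L.
\end{equation}
Fix a threshold $\alpha\ge1$. Receivers use $P$ until $\lambda>\alpha$, and then switch to $\hat P$. After a switch their belief is $p$, so nobody buys, $\lambda$ is frozen, and the switch is permanent.

\subsection{Sender's Problem}

For $\delta\in(0,1)$, the Sender's \emph{payoff} is $(1-\delta)/p$ times his expected discounted gain relative to never selling. This is an increasing affine transformation of the objective in \citet{Ko}. The payoff at $\delta=1$ is the limit as $\delta\uparrow1$. A structure is \emph{optimal} if it maximizes the payoff among all finite structures. We identify structures that induce the same distribution of posteriors.

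Let $F$ be the distribution of the posterior conditional on a purchase. It has finite support in $[q,1]$, and we denote its mean by $m$. Let $S^F_n$ be the sum of the logarithms of $n$ independent factors \eqref{eq:steps}, where $\mu\sim F$ and the state is $H$ with probability $\mu$. Put $x=\ln\alpha$ and $\tau^F=\inf\{n:S_n^F>x\}$. Define
\[
g(m)=1+\gamma\frac{1-m}{m},\qquad r=\frac{1-\delta}{\delta p},\qquad \beta(m)=\frac1{1+rm},
\]
and
\begin{equation}\label{eq:W}
R(F)=\E\big[\beta(m)^{\tau^F};\ \tau^F<\infty\big],\qquad W(F)=g(m)\big(1-R(F)\big).
\end{equation}
We write $W_\alpha$ or $W_{\alpha,\delta}$ when the parameters vary. Clearly $W_\alpha(F)$ is nondecreasing in $\alpha$.

\begin{lemma}\label{lem:reduce}
A structure with purchase distribution $F$ has payoff at most $W(F)$, with equality if and only if every signal that induces $NB$ reveals $L$. Every finitely supported $F$ on $[q,1]$ arises from such a structure.
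\end{lemma}

The Sender therefore maximizes $W$. Let $[\mu]$ denote the point mass at $\mu$. The BP-optimal structure is $[q]$. Full disclosure is $[1]$, and $W([1])=1$. A structure that never induces a purchase has payoff $0$ and can be ignored.

\medskip\noindent\textbf{Example.} Ko's seller-buyer example has $p=0.3$, $q=0.5$ and $\gamma=1$. Under $[q]$, a good purchase multiplies $\lambda$ by $0.6$ and a bad one multiplies it by $1.4$.

\section{Analyses}\label{sec:analyses}

\subsection{When full disclosure is optimal}

Suppose the seller in the example departs from full disclosure by occasionally selling at posterior $0.5$. If $\alpha\ge1.4$, it takes two disappointments to cause a switch. The risk is then of second order, while the extra sales are of first order. If $\alpha<1.4$, one disappointment at the first purchase is fatal.

In general, what matters is for how many purchases a single disappointment remains fatal. This number is
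\[
K(\alpha)=\#\Big\{k\ge1:\ p^{k-1}\,\frac{1-p}{1-q}>\alpha\Big\}.
\]

\begin{proposition}\label{prop:full}
Let $\alpha\ge1$ and $\delta\in(0,1]$. Full disclosure is optimal if and only if
\begin{equation}\label{eq:full}
\sum_{k=1}^{K(\alpha)}\Big(\frac{\delta p}{1-\delta+\delta p}\Big)^{k}\ \ge\ \gamma .
\end{equation}
If \eqref{eq:full} holds, full disclosure is the unique optimum. Otherwise it is beaten by $(1-s)[1]+s[q]$ for all small $s>0$.
\end{proposition}

\begin{corollary}\label{cor:full}
Let $\gamma=1$. Full disclosure is optimal at $\delta=1$ if and only if $\alpha<\frac{1-p}{1-q}$. It is optimal for all $\delta<1$ close to $1$ if and only if $\alpha<p\,\frac{1-p}{1-q}$.
\end{corollary}

Corollary~\ref{cor:full} and uniqueness imply Ko's Proposition 3 for $\gamma=1$. Indeed, take any $\hat\alpha\in(1,\frac{1-p}{1-q})$. Then $W_{\hat\alpha,1}([q])<1$, so $W_{\alpha,\delta}([q])<1$ for all $\alpha\le\hat\alpha$ and all $\delta$ close to $1$.\footnote{The statement of that proposition allows $\gamma\ne1$, but its proof gives $NB$ the same utility in both states. Some restriction is needed: by \eqref{eq:never} below, $W([q])\ge(q-p)g(q)$, which exceeds $1$ when $\gamma$ is large.}

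In the example, full disclosure is optimal exactly when $\delta=1$ and $\alpha<1.4$. It is not optimal for any $\delta<1$.

\subsection{When the BP-optimal structure is optimal}

Moving away from $[q]$ costs sales, and it helps if it keeps some histories below the threshold. Histories that end just above $\alpha$ can be saved cheaply. The optimality of $[q]$ therefore depends on the fine position of $\alpha$ among the values that $\lambda$ can take.

\begin{definition}
$\mathcal E_\delta$ is the set of $\alpha\ge1$ at which the BP-optimal structure is not optimal for the discount factor $\delta$. $\mathcal E$ is the set of $\alpha\ge1$ at which it fails to be the unique optimum for some $\delta\in(0,1]$.
\end{definition}

Write $|\cdot|$ for Lebesgue outer measure, and let
\begin{gather*}
c=\frac{\gamma}{q+\gamma(1-q)},\qquad D=p\ln\frac pq+(1-p)\ln\frac{1-p}{1-q}>0,\\
\kappa=\frac{p}{2cD^2}\exp\bigg(-\sum_{n\ge1}\frac1n\sum_{i=0}^n\binom ni\min\big\{p^i(1-p)^{n-i},\,q^i(1-q)^{n-i}\big\}\bigg).
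\end{gather*}
The series converges, since its terms decay geometrically. Hence $\kappa>0$.

\begin{proposition}\label{prop:bp}
For all $0<p<q<1$ and $\gamma>0$:
\begin{enumerate}[label=(\roman*)]
\item $\displaystyle\lim_{A\to\infty}\frac{|\mathcal E\cap[1,A]|}{(\ln A)^2}=\lim_{A\to\infty}\frac{|\mathcal E_1\cap[1,A]|}{(\ln A)^2}=\kappa$.
\item $|\mathcal E_\delta|<\infty$ for every $\delta<1$.
\end{enumerate}
\end{proposition}

By continuity in $\delta$, at each $\alpha\in\mathcal E_1$ the BP-optimal structure is beaten for all sufficiently large $\delta<1$. Part (i) thus measures, to first order, the thresholds at which a patient Sender should abandon it.

\subsection{When no finite structure is optimal}

In the example, the outcomes $H,L,L$ take $\lambda$ to $0.6\times1.4^2=1.176$ under $[q]$. Let $\alpha$ be slightly below $1.176$, so that this history causes a switch. The seller can raise the posterior after half of his favorable signals to $0.5\times1.176/\alpha$. The history is then saved whenever the good purchase came with the stronger signal. The cost vanishes as $\alpha\uparrow1.176$, but the benefit does not. The seller can then repeat the trick, on a finer scale, with the signals that remain at $0.5$.

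To state the general result, let
\[
\ell=\ln\frac{1-p}{1-q},\qquad d=\ln\frac qp .
\]

\begin{definition}
A number $b>1$ is a \emph{critical threshold} if $b=e^{j\ell-id}$ for some integers $i,j\ge1$.
\end{definition}

The first lemma shows that, unless he discloses fully, the Sender can keep some buyers exactly indifferent at no loss. The second shows how he profits from them.

\begin{lemma}\label{lem:bind}
Suppose $F$ has $N\ge1$ atoms in $[q,1)$, the smallest of which is $\underline\mu$. There is an $F'$ with $N$ atoms in $[q,1)$ such that $F'(\{q\})\ge(1-\underline\mu)F(\{\underline\mu\})$ and $W_{\alpha,\delta}(F')\ge W_{\alpha,\delta}(F)$ for all $\alpha$ and $\delta$.
\end{lemma}

\begin{lemma}\label{lem:split}
Fix $\delta\in(0,1]$, a critical threshold $b$, and $w>0$. There is a $\chi>0$ with the following property. If $F(\{q\})\ge w$ and $1\le\alpha<b$, then
\[
W_{\alpha'}(F')\ge W_\alpha(F)+\chi
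\]
for some $\alpha'\in(\alpha,b)$ and some $F'$ obtained from $F$ by moving part of the mass at $q$ to one point of $(q,1)$.
\end{lemma}

Let $V_N(\alpha)$ be the supremum of $W_\alpha(F)$ over all $F$ with at most $N$ atoms in $[q,1)$. Then $V_0=1$, and a structure with at most $N$ signals earns at most $V_N$. A set is \emph{residual} if it contains a countable intersection of open dense sets.

\begin{proposition}\label{prop:none}
Let $\delta\in(0,1]$, and let $b$ be a critical threshold.
\begin{enumerate}[label=(\roman*)]
\item There is a $b'<b$ such that a three-signal structure beats the BP-optimal structure at every $\alpha\in(b',b)$.
\item Suppose \eqref{eq:full} fails at some $\alpha\in[1,b)$. Then for every $N$ there is a $b'<b$ such that $V_0<V_1<\dots<V_N$ on $(b',b)$.
\end{enumerate}
Moreover:
\begin{enumerate}[label=(\roman*),start=3]
\item Suppose $\ell/d$ is irrational. There is a residual set $\mathcal G\subset[1,\infty)$ such that, for every $\alpha\in\mathcal G$ and every $\delta\in(0,1]$, either \eqref{eq:full} holds or no finite structure is optimal.
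\end{enumerate}
\end{proposition}

Parts (i) and (ii) need no arithmetic condition. Since \eqref{eq:full} fails for $\alpha\ge\frac{1-p}{1-q}$, part (ii) shows that no bound on the number of signals is without loss of generality, for any $p$, $q$, $\gamma$ and $\delta$.

\begin{remark}
If $\ell/d$ is irrational, the critical thresholds are dense in $[1,\infty)$. For each $\delta$, the thresholds at which the BP-optimal structure is optimal then form a nowhere dense set, by (i), of asymptotic density one, by Proposition~\ref{prop:bp}. The example satisfies the condition, because no positive power of $7/5$ is a power of $5/3$. In the example, therefore, the Sender's problem has no solution for any $\alpha\in\mathcal G$ and $\delta<1$.
\end{remark}

\section{Discussion}\label{sec:discussion}

With two states and two actions, the one-shot Sender needs only two signals. When trust can be lost, signals that induce the same action still differ in the evidence they produce, and the Sender can use arbitrarily many of them to manage the Bayes factor. Propositions~\ref{prop:full} and~\ref{prop:bp} identify regions where the two simple policies survive this competition.

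The nonexistence in Proposition~\ref{prop:none} comes from the restriction to finitely many signals. The probability $\Pr(\tau^F>n)$ is the integral of a bounded upper semicontinuous function against $F^{\otimes n}$. Hence $W$ is upper semicontinuous on the weakly compact set of Borel probability measures on $[q,1]$, and it has a maximizer there. If $\alpha\in\mathcal G$ and \eqref{eq:full} fails, every maximizer has infinite support.

We have not found the Sender's value at the thresholds where both simple policies fail. We also do not know whether the thresholds with no finite optimum form a null set. Environments with more states, and other alternatives $\hat P$, are left for future work.

\appendix
\renewcommand{\thesection}{\Alph{section}}
\renewcommand{\thesubsection}{\Alph{section}.\arabic{subsection}}

\section{Proofs}\label{sec:proofs}

\subsection{Preliminary bounds}

The following bounds hold for every $F$. The process $e^{S_n^F}$ is a nonnegative supermartingale that starts at $1$. By the inequality of \citet{Ville}, such a process exceeds $\alpha$ with probability at most $1/\alpha$, so
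\begin{equation}\label{eq:ville}
R(F)\le\Pr(\tau^F<\infty)\le1/\alpha .
\end{equation}
With probability at least $q$, the first outcome is $H$, and then $\lambda\le p/q$. Applying Ville's inequality from that point gives
\begin{equation}\label{eq:never}
\Pr(S_n^F\le0\text{ for all }n)\ge q(1-p/q)=q-p .
\end{equation}
Let $\varrho=\sqrt{pq}+\sqrt{(1-p)(1-q)}<1$ and $C_0=\sum_nn\varrho^n$. The function $\sqrt{p\mu}+\sqrt{(1-p)(1-\mu)}$ decreases in $\mu$ on $[p,1]$, so $\E e^{S_1^F/2}\le\varrho$. By Markov's inequality,
\begin{equation}\label{eq:tail}
\begin{gathered}
\Pr(S_n^F>x)\le\alpha^{-1/2}\varrho^n,\\
\E[\tau^F;\tau^F<\infty]\le\sum_nn\Pr(S_n^F>x)\le C_0\alpha^{-1/2}.
\end{gathered}
\end{equation}
In particular, if $r'$ corresponds to $\delta'$, then
\begin{equation}\label{eq:cont}
|W_{\alpha,\delta}(F)-W_{\alpha,\delta'}(F)|\le g(q)\,C_0\,|r-r'| .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:reduce}}

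\begin{proof}
Let $y>0$ be the probability of a signal that induces $B$. Bayes plausibility gives $ym\le p$, with equality if and only if all other signals reveal $L$. The Sender's expected gain in a period in which $P$ is used is $y\,m\,g(m)$. The last such period is that of the $\tau^F$-th purchase.

The waiting times between purchases are geometric, and independent of the posteriors and states at the purchases. The expected discount over one waiting time is $\beta_y=\delta y/(1-\delta+\delta y)$. For $\delta<1$, the payoff is therefore
\[
\frac{y\,m\,g(m)}p\,\E\big[1-\beta_y^{\tau^F}\big]=\frac{m\,g(m)}{p}\cdot\frac{1-\delta}\delta\ \E\sum_{n=1}^{\tau^F}\beta_y^n .
\]
This is strictly increasing in $y$, and equals $W(F)$ at $y=p/m$. Its limit as $\delta\uparrow1$ is $y\,m\,g(m)\Pr(\tau^F=\infty)/p$, which has the same two properties by \eqref{eq:never}. Finally, $(p/m)F+(1-p/m)[0]$ is a Bayes plausible distribution of posteriors.
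\end{proof}

\subsection{Proof of Proposition~\ref{prop:full} and Corollary~\ref{cor:full}}

\begin{proof}
Write $K=K(\alpha)$. The left side of \eqref{eq:full} is $\sum_{k\le K}\beta(1)^k$.

\emph{Sufficiency.} Assume \eqref{eq:full}, so that $K\ge1$. Let $F\ne[1]$ and $o=(1-m)/m>0$. Each $H$ multiplies $\lambda$ by at least $p$, and each $L$ by at least $\frac{1-p}{1-q}>1$. If the first $L$ occurs at purchase $k\le K$, then $\tau^F=k$. With positive probability, the first $K$ outcomes are $H$ and a switch occurs later. Since $m\beta(m)=1/(1+r+o)$, we obtain
\[
R(F)>\sum_{k=1}^K\beta(m)^km^{k-1}(1-m)=o\,\Sigma(o),\qquad \Sigma(o):=\sum_{k=1}^K(1+r+o)^{-k}.
\]
For each $k\le K$, there are $k$ pairs in $\{1,\dots,K\}^2$ with sum $k+1$. Therefore
\[
-\Sigma'(o)=\sum_{k=1}^Kk(1+r+o)^{-k-1}\le\Sigma(o)^2,
\]
that is, $(1/\Sigma)'\le1$. Condition \eqref{eq:full} says that $\Sigma(0)\ge\gamma$, so $1/\Sigma(o)\le1/\gamma+o$. It follows that $R(F)>\gamma o/(1+\gamma o)$, and
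\[
W(F)=(1+\gamma o)(1-R(F))<1 .
\]

\emph{Necessity.} Let $F_s=(1-s)[1]+s[q]$ and $T=\lceil s^{-1/4}\rceil$. By \eqref{eq:tail}, a switch after purchase $T$ has probability $o(s)$. So does the event that the posterior $q$ occurs at least twice in the first $T$ purchases. If $q$ occurs exactly once, at purchase $k$, a switch by purchase $T$ requires that the state there is $L$ and that $k\le K$. Thus
\[
R(F_s)\le s(1-q)\sum_{k\le K}\beta(1)^k+o(s).
\]
The mean of $F_s$ is $1-s(1-q)$, so
\[
W(F_s)\ge1+s(1-q)\Big(\gamma-\sum_{k\le K}\beta(1)^k\Big)-o(s).
\]
If \eqref{eq:full} fails, this exceeds $1$ for small $s$.

For the corollary, let $\gamma=1$. Then \eqref{eq:full} holds at $\delta=1$ if and only if $K\ge1$. It holds for all $\delta<1$ close to $1$ if and only if $K\ge2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:bp}}

We set up notation and prove three lemmas. We then prove the upper and lower bounds.

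\medskip\noindent\textbf{The BP walk.}
Write $S_n$ and $\tau$ for $S_n^{[q]}$ and $\tau^{[q]}$. The walk $S$ steps by $-d$ after $H$, which has probability $q$, and by $\ell$ after $L$. Its drift is negative. Let $I_n$ count the $H$'s in the first $n$ steps, and let $M=\max_{n\ge0}S_n$. Let $\hPr$ be the law under which $H$ has probability $p$. Its density on the first $n$ steps is $e^{S_n}$, and under it the drift is $D$. Put
\[
\phi=\Pr(S_n\le0\text{ for all }n),\qquad \hat\phi=\hPr(S_n>0\text{ for all }n\ge1).
\]
Sparre Andersen's formulas \citep[Section XII.7]{Feller} state that
\[
\phi=\exp\Big(-\sum_n\frac{\Pr(S_n>0)}n\Big),\qquad\hat\phi=\exp\Big(-\sum_n\frac{\hPr(S_n\le0)}n\Big).
\]
Since $\Pr(S_n>0)+\hPr(S_n\le0)$ is the inner sum in the definition of $\kappa$,
\begin{equation}\label{eq:kappa}
\kappa=\frac{p\,\phi\,\hat\phi}{2cD^2}.
\end{equation}

The index $a=(i_a,j_a)$ ranges over the pairs of nonnegative integers with $z_a:=j_a\ell-i_ad>0$. Put $n_a=i_a+j_a$. Note that $n_a\ge z_a/\ell$, and that at most $n$ indices have $n_a=n$. Define
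\[
\pi_a=\Pr\big(I_{n_a}=i_a,\ S_k<S_{n_a}\text{ for all }0\le k<n_a\big),\qquad\hat\pi_a=e^{z_a}\pi_a .
\]
Then $\hat\pi_a$ is the probability of the same event under $\hPr$. Splitting the path where it first attains its maximum gives $\Pr(M=z)=\phi\sum_{a:z_a=z}\pi_a$ for $z>0$.

By the inequality of \citet{Hoeffding}, a sum of $n$ bounded i.i.d.\ variables with nonzero mean has the opposite sign, or vanishes, with probability exponentially small in $n$. Hence for each $\epsilon>0$ there is a $c_\epsilon>0$ such that
\begin{equation}\label{eq:hoeff}
\hPr\big(I_n>(1+\epsilon)pS_n/D\big)+\hPr\big(I_n<(1-\epsilon)pS_n/D\big)\le2e^{-c_\epsilon n}.
\end{equation}

\begin{lemma}\label{lem:Q}
$Q(X):=\sum_{z_a\le X}z_a\hat\pi_a\sim\hat\phi X^2/(2D)$ as $X\to\infty$.
\end{lemma}

\begin{proof}
Let $\tau_-=\inf\{n\ge1:S_n\le0\}$. Reversing the order of the steps shows that $\hat\pi_a=\hPr(I_{n_a}=i_a,\ \tau_->n_a)$. So $Q(X)$ is the $\hPr$-expectation of
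\[
\sum_{1\le n<\tau_-}S_n\mathbf 1\{S_n\le X\}.
\]
Since $S_n/n\to D$, this sum divided by $X^2$ tends to $\mathbf 1\{\tau_-=\infty\}/(2D)$ almost surely. For $X\ge1$ the ratio is at most $2/D+\#\{n\ge1:S_n\le nD/2\}$, which is integrable by Hoeffding's inequality. Dominated convergence completes the proof.
\end{proof}

\noindent\textbf{A coupling.}
Given $F$, take i.i.d.\ posteriors $\mu_n\sim F$ and, independently, i.i.d.\ uniform variables $U_n$. Let the $n$-th outcome be $H$ for $S^F$ when $U_n\le\mu_n$, and $H$ for $S$ when $U_n\le q$. The $\mu_n$ are independent of $S$. There are two kinds of step.
\begin{itemize}
\item If $S$ has outcome $H$, so does $S^F$, and its step is $-d-\ln(\mu_n/q)$.
\item If $S$ has outcome $L$, then $S^F$ has outcome $H$ with conditional probability $(m-q)/(1-q)$. We call this a \emph{flip}. Without a flip, the step of $S^F$ is $\ell+\ln\frac{1-q}{1-\mu_n}\ge\ell$.
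\end{itemize}

For $F\ne[q]$, put $\eta=(m-q)/q>0$. Let $Y_i$ be the sum of $i$ independent copies of $\ln(\mu/q)$ with $\mu\sim F$. Then $Y_i\ge0$ and $\E Y_i\le i\eta$. Define
\[
\rho_n=\min\{\beta(q)^n,\ \phi+C_0/n\},\qquad
\Gamma=\frac1\eta\sum_{z_a>x}\pi_a\,\rho_{n_a}\Pr(Y_{i_a}\ge z_a-x).
\]
By Markov's inequality, index $a$ contributes to $\Gamma$ at most
\begin{equation}\label{eq:markov}
\pi_a\,\rho_{n_a}\,i_a/(z_a-x).
\end{equation}

\begin{lemma}\label{lem:nec}
There is a $C_1$, depending only on $p,q,\gamma$, such that for all $\alpha$ and $\delta$, every $F\ne[q]$ with $W(F)\ge W([q])$ satisfies $\Gamma\ge c-C_1\alpha^{-1/2}$.
\end{lemma}

\begin{proof}
Write $\beta=\beta(m)$. Let $\mathcal N$ be an independent horizon with $\Pr(\mathcal N\ge n)=\beta^n$, so that $\mathcal N=\infty$ if $\delta=1$. Then $R(F)$ is the probability that $S^F$ exceeds $x$ by time $\mathcal N$. Let $R'$ be the probability that $S$ does so. Since $0\le\beta(q)-\beta\le\eta$, \eqref{eq:tail} gives
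\[
R([q])-R'\le\eta\,C_0\alpha^{-1/2}.
\]

Let $G_a$ be the event that $S$ first attains its maximum over $[0,\mathcal N]$ at time $n_a$, with $I_{n_a}=i_a$. Let $\tau_+=\inf\{n:S_n>0\}$. The horizon is memoryless, so
\[
\Pr(G_a)=\pi_a\,\beta^{n_a}\big(1-\E[\beta^{\tau_+};\tau_+<\infty]\big).
\]
By \eqref{eq:tail} with $\alpha=1$, the last factor is at most $\phi+(1-\beta)C_0$. Since $\beta^n(1-\beta)\le1/n$, we get $\Pr(G_a)\le\pi_a\rho_{n_a}$.

Suppose $G_a$ occurs, $z_a>x$, and $S^F_{n_a}\le x$. Then either there is a flip by time $n_a$, or the sum of $\ln(\mu_n/q)$ over the $i_a$ steps at which $S$ has outcome $H$ is at least $z_a-x$. Conditioning on $S$ and $\mathcal N$,
\[
R'-R(F)\le\sum_{z_a>x}\pi_a\rho_{n_a}\Big(\frac{n_aq\eta}{1-q}+\Pr(Y_{i_a}\ge z_a-x)\Big).
\]
We have $\rho_n\le1$, and $\sum_{z_a>x}n_a\pi_a\le C_0\alpha^{-1/2}$ by \eqref{eq:tail}. Therefore
\begin{equation}\label{eq:gain}
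R([q])-R(F)\le\eta\Big(\Gamma+\frac{C_0}{1-q}\,\alpha^{-1/2}\Big).
\end{equation}

Now put $t=(m-q)/m$, so that $t=\eta(1-t)$ and $g(m)=g(q)(1-ct)$. The hypothesis reads $(1-ct)(1-R(F))\ge1-R([q])$. By \eqref{eq:ville}, it implies $ct\le1/\alpha$ and
\[
R([q])-R(F)\ge ct(1-R(F))\ge\eta\,c(1-t)(1-1/\alpha)\ge\eta\Big(c-\frac{1+c}\alpha\Big).
\]
Comparing this with \eqref{eq:gain} proves the lemma.
\end{proof}

\begin{lemma}\label{lem:suff}
Let $\theta>0$ satisfy $qe^\theta<1$, and put $\theta'=\ln\frac{1-q}{1-qe^\theta}$. Then $\alpha\in\mathcal E_1$ provided that
\begin{equation}\label{eq:suff}
\E[I_\tau;\ x<M\le x+\theta]-\sum_nn\Pr(x-\theta'<S_n\le x)>c\,(e^\theta-1).
\end{equation}
\end{lemma}

\begin{proof}
Let $\delta=1$, $F_s=(1-s)[q]+s[qe^\theta]$ and $T=\lceil s^{-1/4}\rceil$. In the coupling, call step $n$ \emph{marked} if $\mu_n=qe^\theta$. At unmarked steps the two walks move together. Up to an error $o(s)$, we may ignore switches after time $T$, by \eqref{eq:tail}, and the event of two or more marks by time $T$.

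Suppose $\tau\le T$, $M\le x+\theta$, and the only mark by time $T$ falls on one of the $I_\tau$ outcomes $H$ before $\tau$. From that step on, $S^{F_s}=S-\theta$, so $\tau^{F_s}>T$. This event has probability
\[
s(1-s)^{T-1}\,\E[I_\tau;\ \tau\le T,\ M\le x+\theta].
\]
Conversely, a single mark raises the walk by at most $\theta'$. So with one mark, $\tau^{F_s}=n\le T<\tau$ requires a mark by time $n$ and $x-\theta'<S_n\le x$. This has probability at most $ns\Pr(x-\theta'<S_n\le x)$.

Hence $\liminf_{s\downarrow0}\big(R([q])-R(F_s)\big)/s$ is at least the left side of \eqref{eq:suff}. Since $g(m)/g(q)\ge1-cs(e^\theta-1)$ for the mean $m$ of $F_s$, we get $W(F_s)>W([q])$ for small $s$.
\end{proof}

\begin{proof}[Proof of part (ii) and of the upper bound in part (i)]
We first record a covering bound. Let $w_a\ge0$ satisfy $\sum_an_a^4e^{z_a}w_a<\infty$. Let $\mathcal B(w)$ be the set of $\alpha$ such that $0<z_a-x<n_a^4w_a$ for some $a$. Then $|\mathcal B(w)|\le\sum_an_a^4e^{z_a}w_a<\infty$, and for $\alpha\notin\mathcal B(w)$,
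\begin{equation}\label{eq:cover}
\sum_{z_a>x}\frac{w_ai_a}{z_a-x}\le\sum_{z_a>x}n_a^{-3}\le\sum_{n>x/\ell}n^{-2}\longrightarrow0\quad\text{as }\alpha\to\infty .
\end{equation}

For (ii), take $w_a=\beta(q)^{n_a}\pi_a$. The summability condition holds because $\beta(q)<1$ and $\sum_{n_a=n}\hat\pi_a\le1$. By \eqref{eq:markov} and \eqref{eq:cover}, $\Gamma\to0$ uniformly in $F$ as $\alpha\to\infty$ outside $\mathcal B(w)$. By Lemma~\ref{lem:nec}, $\mathcal E_\delta$ is contained in the union of $\mathcal B(w)$ and a bounded interval.

For (i), fix $\epsilon\in(0,1)$. Call $a$ \emph{typical} if $i_a\le(1+\epsilon)pz_a/D$. Take $w_a=0$ for typical $a$, and $w_a=\pi_a$ otherwise. The summability condition holds by \eqref{eq:hoeff}. Let $X=\ln A$, and define
\[
\nu=\sum_{z_a\le X+1}z_a\hat\pi_a\,[e^{z_a}],\qquad\nu^*(\alpha)=\sup_{h>0}\frac{\nu((\alpha,\alpha+h])}h .
\]
The inequality of \citet{Riesz} states that $|\{\nu^*>s\}|\le\nu(\mathbb R)/s$ for all $s>0$.\footnote{The usual statement is for measures with a density. To extend it, let $\nu_k$ be the convolution of $\nu$ with the uniform law on $[0,1/k]$. Then $\nu^*\le\liminf_k\nu_k^*$, and Fatou's lemma applies.}

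Let $\alpha\in(1,A]\setminus\mathcal B(w)$. We bound $\Gamma$ uniformly in $F$, $\delta$ and $A$. The indices that are not typical contribute $o(1)$ as $\alpha\to\infty$, by \eqref{eq:markov} and \eqref{eq:cover}. The indices with $z_a>x+\epsilon$ contribute at most $C_0\alpha^{-1/2}/\epsilon$, by \eqref{eq:markov} and \eqref{eq:tail}. The remaining indices satisfy
\[
i_a\le\bar\imath:=\lfloor(1+\epsilon)p(x+\epsilon)/D\rfloor,\qquad\rho_{n_a}\le\phi+C_0\ell/x .
\]
For $0<y\le\epsilon$,
\[
\sum_{x<z_a\le x+y}\pi_a\le\frac{\nu((\alpha,\alpha e^y])}{x\alpha}\le\frac{e^\epsilon y}x\,\nu^*(\alpha).
\]
Apply this with $y=\min\{Y_{\bar\imath},\epsilon\}$ and take expectations. The remaining indices then contribute at most $(\phi+C_0\ell/x)\,\bar\imath\,e^\epsilon\nu^*(\alpha)/x$. Altogether, for large $\alpha$,
\[
\Gamma\le e^{2\epsilon}\,\frac{p\phi}D\,\nu^*(\alpha)+o(1).
\]
By Lemma~\ref{lem:nec}, there is an $\alpha_\epsilon$, independent of $A$, such that $\nu^*(\alpha)>e^{-3\epsilon}cD/(p\phi)$ for every $\alpha\in\mathcal E\cap[\alpha_\epsilon,A]$ outside $\mathcal B(w)$. Therefore
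\[
|\mathcal E\cap[1,A]|\le\alpha_\epsilon+|\mathcal B(w)|+e^{3\epsilon}\,\frac{p\phi}{cD}\,Q(X+1).
\]
Use Lemma~\ref{lem:Q} and \eqref{eq:kappa}, and let $\epsilon\downarrow0$. This gives
\[
\limsup_{A\to\infty}|\mathcal E\cap[1,A]|/X^2\le\kappa .\qedhere
\]
\end{proof}

\begin{proof}[Proof of the lower bound in part (i)]
Fix $\epsilon\in(0,1/2)$, and let $X=\ln A$ be large. Put $T=\lfloor X^2\rfloor$ and $Z=\{z_a:n_a\le T\}$. The set $Z$ has at most $X^4$ elements. We group most of them into well separated clusters, and apply Lemma~\ref{lem:suff} just below each cluster.

\emph{Step 1: clusters.} Consider the integer vectors $(i,j)$ with $|i|,|j|\le T$ and $|j\ell-id|<\ell/(2T)$. Any two of them are collinear, because
\[
|ij'-i'j|\,\ell=|i(j'\ell-i'd)-i'(j\ell-id)|<\ell .
\]
So they are integer multiples of a single vector. Hence there is a $\zeta\ge0$ such that the distance between any two points of $Z$ is either at least $\ell/(2T)$ or one of $0,\zeta,\dots,T\zeta$.

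Call $z\in Z$ \emph{regular} if $\sqrt X\le z\le X$ and $\zeta e^z\notin[e^{-\sqrt X},e^{\sqrt X}]$. We claim that for regular $z$ and any $z'\in Z$,
\begin{equation}\label{eq:dich}
|e^{z'}-e^z|\le X^{-10}\quad\text{or}\quad|e^{z'}-e^z|\ge X^{10}.
\end{equation}
If $|z'-z|\ge\ell/(2T)$, the second inequality holds because $e^z\ge e^{\sqrt X}$. Otherwise, for $z'\ne z$, the difference $|e^{z'}-e^z|$ lies between $\zeta e^z/2$ and $2T\zeta e^z$, and \eqref{eq:dich} follows from regularity.

The \emph{cluster} of a regular $z$ is $C=\{z'\in Z:|e^{z'}-e^z|\le X^{-10}\}$. By \eqref{eq:dich}, two clusters are equal or disjoint. Also, after exponentiation, each cluster is at distance at least $X^{10}-1$ from the rest of $Z$. Define
\[
\Lambda_C=(1-2\epsilon)\,\frac{p\phi}{cD}\sum_{a:z_a\in C}z_a\hat\pi_a .
\]
By Lemma~\ref{lem:Q}, $\Lambda_C=O(X^2)$.

An index with $z_a\le X$ that is counted in no cluster either has $n_a>T$, or has $z_a$ in one of two subintervals of $[0,X]$ of length at most $2\sqrt X$. Indices of the first kind contribute at most $Xe^X\sum_{n>T}\varrho^n=o(1)$ to $Q(X)$. Those of the second kind contribute $o(X^2)$, by Lemma~\ref{lem:Q}. Thus
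\begin{equation}\label{eq:total}
\sum_C\Lambda_C\ge(1-2\epsilon)\kappa X^2-o(X^2).
\end{equation}

\emph{Step 2: an interval below each cluster.} Let $b^-=e^{\min C}$ and $b^+=e^{\max C}$. Take
\[
\alpha\in J_C:=(b^--\Lambda_C+X^{-5},\ b^-),\qquad e^\theta=b^+/\alpha ,
\]
where $J_C$ is empty if $\Lambda_C\le X^{-5}$. We verify \eqref{eq:suff} after multiplying it by $\alpha$. All estimates are uniform in $C$ and $\alpha$. Note that $\alpha\ge e^{\sqrt X}/2$, and that $\theta$ and $\theta'$ are $O(X^2/\alpha)$.

The right side becomes $c(b^+-\alpha)\le c(\Lambda_C-X^{-5}+2X^{-10})$.

For the subtracted term, the interval $(\alpha e^{-\theta'},\alpha]$ lies above $1$, below $b^-$, and within $O(X^2)$ of $b^-$. It therefore contains no $e^z$ with $z\in Z$. Only times $n>T$ contribute, and their total is at most $e^X\sum_{n>T}n\varrho^n=O(X^{-10})$.

For the first term, on $\{\tau<\infty\}$ we have $S_\tau>x$ and $\tau>x/\ell$. A change of measure and \eqref{eq:hoeff} give
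\[
\alpha\Pr\big(\tau<\infty,\ I_\tau<(1-\epsilon)px/D\big)\le\sum_{n>x/\ell}2e^{-c_\epsilon n}=O(X^{-11}).
\]
The event $\{x<M\le x+\theta\}$ contains $\{M\in C\}$. Also $x\alpha\pi_a=(1-o(1))z_a\hat\pi_a$ when $z_a\in C$. Hence
\begin{align*}
\alpha\,\E[I_\tau;\ x<M\le x+\theta]&\ge(1-\epsilon)\frac{p\phi}D\sum_{a:z_a\in C}x\alpha\pi_a-O(X^{-10})\\
&\ge c\Lambda_C-O(X^{-10}).
\end{align*}
So \eqref{eq:suff} holds for large $X$, and $J_C\subset\mathcal E_1$.

The intervals $J_C$ are disjoint and lie in $[1,A]$. There are at most $X^4$ of them, so their total length is at least $\sum_C\Lambda_C-X^{-1}$. Use \eqref{eq:total} and let $\epsilon\downarrow0$ to get $\liminf|\mathcal E_1\cap[1,A]|/X^2\ge\kappa$. Since $\mathcal E_1\subset\mathcal E$, part (i) follows.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:bind}}

\begin{proof}
Choose $t\in[0,1)$ with $(1-t)\underline\mu+tp=q$. For each atom $\mu<1$ of $F$, put $\mu'=(1-t)\mu+tp\in[q,\mu]$. Refine the signal with posterior $\mu$ into two signals: one with posterior $\mu'$, sent with probability $(1-\mu)/(1-\mu')$, and one with posterior $1$. Leave any atom at $1$ in place. The resulting $F'$ has the same mean as $F$, has $N$ atoms in $[q,1)$, and has the required mass at $q$.

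Compare the two walks along the same states and unrefined signals. Let the unrefined posterior be $\mu<1$. In state $L$ the refined posterior is $\mu'$, and in state $H$ it is at least $\mu'$. By concavity of the logarithm,
\[
\ln\frac{1-p}{1-\mu'}\le(1-t)\ln\frac{1-p}{1-\mu},\qquad\ln\frac p{\mu'}\le(1-t)\ln\frac p\mu .
\]
At $\mu=1$, both steps equal $\ln p$, and $\ln p\le(1-t)\ln p$. Hence $S_n^{F'}\le(1-t)S_n^F$ on every path. Since $x\ge0$, it follows that $\tau^{F'}\ge\tau^F$. The means agree, so $W(F')\ge W(F)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:split}}

\begin{proof}
Write $b=e^{j\ell-id}$ with $i,j\ge1$, and put
\[
\chi_0=(w/2)^{i+j}q^i(1-q)^j(q-p).
\]
Divide the atom of $F$ at $q$ into a \emph{marked} part of mass $w/2$ and a \emph{plain} part of mass at least $w/2$. For small $\theta>0$, let $F^\theta$ be obtained by moving the marked part to $qe^\theta$, and let $\alpha_\theta=be^{-\theta}$. A history records, for each purchase, the atom or part that was drawn and the state. Let $\sigma_n$ be the probability of no switch in the first $n$ purchases under $(F,\alpha)$. Let $\sigma_n^\theta$ be the same probability under $(F^\theta,\alpha_\theta)$.

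Fix $n$. There are finitely many histories of length $n$. As $\theta\downarrow0$, their probabilities and Bayes factors under $F^\theta$ converge to those under $F$, while $\alpha_\theta\to b>\alpha$. So a history with no switch under $(F,\alpha)$ has no switch under $(F^\theta,\alpha_\theta)$ when $\theta$ is small.

Now consider the history with one marked $H$, then $i-1$ plain $H$'s, then $j$ plain $L$'s. Under $(F,\alpha)$ it causes a switch, since it ends at $\lambda=b$. Under $F^\theta$ the Bayes factor falls and then rises to exactly $\alpha_\theta$, so there is no switch. By \eqref{eq:never}, there is then no later switch with conditional probability at least $q-p$. Therefore
\[
\liminf_{\theta\downarrow0}\sigma_n^\theta\ge\sigma_n+\chi_0\mathbf 1\{n\ge i+j\}.
\]

If $\delta<1$, then $1-R(F)=\sum_{n\ge0}(1-\beta(m))\beta(m)^n\sigma_n$, and we apply Fatou's lemma. If $\delta=1$, then $1-R(F)=\lim_n\sigma_n$, and this convergence is uniform in the structure and the threshold by \eqref{eq:tail}. The mean of $F^\theta$ tends to $m$, and $g\ge1$. In both cases,
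\[
\liminf_{\theta\downarrow0}W_{\alpha_\theta}(F^\theta)\ge W_\alpha(F)+\beta(1)^{i+j}\chi_0 .
\]
The lemma holds with $\chi=\beta(1)^{i+j}\chi_0/2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:none}}

\begin{proof}
We write $b-$ for left limits at $b$. They exist because $W_\alpha(F)$ and $V_N(\alpha)$ are bounded and nondecreasing in $\alpha$.

(i) Take $\chi$ from Lemma~\ref{lem:split} with $w=1$. Choose $\alpha<b$ with $W_\alpha([q])>W_{b-}([q])-\chi$. The lemma gives $b'<b$ and a two-atom $F'$ with $W_{b'}(F')>W_{b-}([q])$. By monotonicity, $F'$ beats $[q]$ throughout $(b',b)$. It uses three signals.

(ii) We show that
\begin{equation}\label{eq:strict}
V_{N+1}(b-)>V_N(b-)\quad\text{for all }N\ge0 .
\end{equation}
By monotonicity, this gives $V_{N+1}>V_N$ on a left neighborhood of $b$, and (ii) follows.

For $N=0$, \eqref{eq:strict} follows from Proposition~\ref{prop:full}. So let $N\ge1$, and note that $V_N(b-)>1$. Choose $\alpha_k<b$, and $F_k$ with at most $N$ atoms in $[q,1)$, such that $W_{\alpha_k}(F_k)\to V_N(b-)$. Pass to a subsequence along which the number of these atoms is constant, and along which $(1-\mu)F_k(\{\mu\})$ converges for each of them, taken in increasing order.

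Move to $1$ every atom for which this limit is zero. This raises the mean by $o(1)$, so it lowers $g$ by $o(1)$. It does not raise $R$: the affected steps become $\ln p$, which is the smallest possible step, and $\beta(m)$ does not increase. The modified sequence therefore still has payoffs tending to $V_N(b-)$. Since $V_N(b-)>1$, some atom remains in $[q,1)$.

By Lemma~\ref{lem:bind}, we may now assume that $F_k(\{q\})\ge w$ for some $w>0$ and all large $k$. Lemma~\ref{lem:split} gives $V_{N+1}(b-)\ge W_{\alpha_k}(F_k)+\chi$, with $\chi>0$ independent of $k$. Letting $k\to\infty$ proves \eqref{eq:strict}.

(iii) Write $V_N(\alpha,\delta)$ to show the dependence on $\delta$. Fix $N\ge1$ and a critical threshold $b$. The function $K$ takes a constant value $K_b$ on a left neighborhood of $b$. The set
\[
\Delta_{N,b}=\Big\{\delta\in[1/N,1]:\ \sum_{k\le K_b}\beta(1)^k\le\gamma-1/N\Big\}
\]
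is compact. By \eqref{eq:strict}, each $\delta\in\Delta_{N,b}$ has an $\alpha_\delta<b$ with $V_{N+1}(\alpha_\delta,\delta)>V_N(b-,\delta)$. By \eqref{eq:cont}, this inequality persists, with the same $\alpha_\delta$, for nearby discount factors. Compactness and monotonicity then give a nonempty interval $(b_N,b)$ on which $K=K_b$ and
\[
V_{N+1}(\alpha,\delta)>V_N(\alpha,\delta)\quad\text{for all }\delta\in\Delta_{N,b}.
\]

Let $\mathcal U_N$ be the union of these intervals over all critical thresholds $b$. Since $\ell/d$ is irrational, the numbers $j\ell-id$ with $i,j\ge1$ are dense in $\mathbb R$. So $\mathcal U_N$ is open and dense in $[1,\infty)$. Put $\mathcal G=\bigcap_N\mathcal U_N$.

Let $\alpha\in\mathcal G$, let $\delta$ violate \eqref{eq:full}, and let $F$ have finite support. Choose $N$ so large that $F$ has at most $N$ atoms, $\delta\ge1/N$, and \eqref{eq:full} fails by at least $1/N$. Then $\alpha\in(b_N,b)$ for some critical $b$, and $\delta\in\Delta_{N,b}$. Hence
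\[
W_{\alpha,\delta}(F)\le V_N(\alpha,\delta)<V_{N+1}(\alpha,\delta),
\]
and $F$ is not optimal.
\end{proof}

\end{document}
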